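# A SHORT PROOF OF THE LARGE-WIDTH BOUND FOR HALF-SPACES ON DISTANCE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two points of a distance space determine a half-space classifier, whose width at a third point is the difference of that point's distances to them. For finite spaces, Anthony and Ratsaby bounded the generalization error of such classifiers in terms of their width on a sample. Their proof combines VC theory with an extremal theorem on binary matrices. We show that Hoeffding's inequality and one union bound are enough. When the distance differences are sorted by size, each large-width set is determined by a single difference, and its position in the list measures the complexity of the set. The resulting bound is sharper than the original and has no logarithmic factor in the sample size. We also make explicit two conditions used in the original argument, and show that neither can simply be dropped.

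**keywords:** large width learning, distance spaces, half-spaces, margin, Occam's razor

## 1. Introduction

In [1, Theorem 10], Anthony and Ratsaby gave an error bound for half-spaces on a finite distance space which holds for all values of a width parameter $\gamma$ at once. Its complexity term $\mathsf d(\gamma)$ is computed from the positive entries of a matrix $F$ of distance differences. Their proof divides the range of $\gamma$ into intervals, and applies the Vapnik–Chervonenkis inequality and Sauer's lemma on each. It then bounds the VC-dimensions by comparing $F$ with an extremal matrix, whose extremality is proved by an algorithm that moves entries between columns.

In the current paper we obtain the theorem without these steps. A plain union bound over all half-spaces would not do, since it costs the logarithm of the size of the space, which can be much larger than $\mathsf d(\gamma)$. Instead we sort the entries of $F$ by absolute value, attach one set to each entry, and allow the $k$th set a failure probability of $\delta/(2k^2)$. At width $\gamma$, at most the first $4^{\mathsf d(\gamma)}$ sets matter. The proof consists of Claim 1, Proposition 2, Lemma 3 and a comparison of constants.

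The ingredients have a history. The weighted union bound is the 'Occam's razor' argument, which goes back to [4]; see [6] for its form with a prior. Dividing the confidence parameter among margin values is familiar from [9], and is also done in [1]. The matrix $F$, and the idea of counting its entries above $\gamma$, come from [1]. What we add is the use of the entries themselves as the index set of the union bound, together with the estimate of Lemma 3. Related work treats nearest-prototype classifiers on finite distance spaces [2], half-spaces on infinite distance spaces through the independence number of balls [8], and margin thresholds for learnability in metric spaces [3]. We know of no other proof of the theorem of [1].

The argument in [1] uses two conditions which the statement there does not spell out. All positive entries of $F$ are taken to be among the counted ones, which are less than 1 [1, (4.13)], and the sample size $m$ is taken to be at least $\mathsf d$ [1, (3.10)]. We keep the first in Theorem 4 and weaken the second to $m\ge \mathsf d/5$. Proposition 6 then relaxes the first, with no change in the bound, so as to include every finite metric space. Example 7 shows that the statement is false if either condition is omitted altogether. Our sharper bound (3.2) needs neither.

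## 2. Setup

### 2.1. The classifiers

Let $\mathcal X$ be a set of $N$ points and let $\mathcal Y=\{-1,1\}$. The distance is any function $d:\mathcal X\times\mathcal X\to\mathbb R$ with maximum value 1; no metric axioms are assumed. An ordered pair of *prototypes* $\Pi=(p^+,p^-)$ in $\mathcal X$ has the *signed width* function
$$f_\Pi(x):=d(x,p^-)-d(x,p^+).$$
The half-space $h_\Pi$ gives $x$ the label $1$ if $f_\Pi(x)>0$, and $-1$ otherwise.

If $p^+=p^-$, then $f_\Pi=0$, the empirical error defined below is 1, and there is nothing to prove. So we take $p^+\ne p^-$ and $N\ge2$. Let $F$ be the $N\times N(N-1)$ matrix with entry $f_\Pi(x)$ in row $x$ and column $\Pi$. Exchanging the prototypes negates a column, so each number occurs in $F$ as often as its negative.

### 2.2. Width and error bounds

Let $P$ be a probability measure on $\mathcal X\times\mathcal Y$. Let $(X_j,Y_j)$, $1\le j\le m$, be an i.i.d. sample from $P$, with empirical measure $P_m$. For $\gamma>0$ put
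$$\widehat{\operatorname{er}}_\gamma(\Pi):=\frac1m\sum_{j=1}^m\mathbb I\{Y_jf_\Pi(X_j)\le\gamma\},\qquad M_{\Pi,\gamma}:=\{(x,y):yf_\Pi(x)>\gamma\}.$$
The generalization error of $h_\Pi$ is at most $P(Yf_\Pi(X)\le0)$, and
$$P(Yf_\Pi(X)\le0)\le 1-P(M_{\Pi,\gamma})=\widehat{\operatorname{er}}_\gamma(\Pi)+P_m(M_{\Pi,\gamma})-P(M_{\Pi,\gamma}).\tag{2.1}$$

We use Hoeffding's inequality [5] in the following form: for a fixed set $A$ and $t>0$, the probability that $P_m(A)-P(A)>t$ is at most $e^{-2mt^2}$.

## 3. Representing the bad event by one list of sets

### 3.1. Related sets

List the positions $(z_1,\Pi_1),(z_2,\Pi_2),\ldots$ of $F$ so that the numbers $v_k:=|f_{\Pi_k}(z_k)|$ are non-increasing, and define
$$A_k:=\{(x,y):yf_{\Pi_k}(x)\ge v_k\}.$$
This list depends neither on the sample nor on $\gamma$. Let $K(\gamma)$ be the number of indices $k$ with $v_k>\gamma$.

**Claim 1.** *For $\gamma>0$, every non-empty set $M_{\Pi,\gamma}$ equals $A_k$ for some $k\le K(\gamma)$.*

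*Proof.* Choose $(z,y)\in M_{\Pi,\gamma}$ to minimize $yf_\Pi(z)$, and let $k$ be the index of the position $(z,\Pi)$. The minimum is positive, so it equals $v_k$, and thus $M_{\Pi,\gamma}\subseteq A_k$. Since $v_k>\gamma$, we also have $A_k\subseteq M_{\Pi,\gamma}$ and $k\le K(\gamma)$. □

### 3.2. Bound on the probability

Fix $0<\delta\le1$. Put $t_0:=0$ and
$$t_k:=\sqrt{\frac{1}{2m}\ln\frac{2k^2}{\delta}},\qquad k\ge1.$$

**Proposition 2.** *With probability at least $1-\delta$, for all $\Pi$ and all $\gamma>0$,*
$$P_m(M_{\Pi,\gamma})-P(M_{\Pi,\gamma})\le t_{K(\gamma)},\tag{3.1}$$
*and consequently*
$$P(Yf_\Pi(X)\le0)\le\widehat{\operatorname{er}}_\gamma(\Pi)+t_{K(\gamma)}.\tag{3.2}$$

*Proof.* By Hoeffding's inequality, the probability that $P_m(A_k)-P(A_k)>t_k$ for some $k$ is at most $\sum_{k\ge1}\delta/(2k^2)<\delta$. Outside this event, (3.1) holds for non-empty $M_{\Pi,\gamma}$ by Claim 1, because $t_k$ increases with $k$. For the empty set it is trivial. Now (2.1) gives (3.2). □

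This section used nothing about the functions $f_\Pi$ except that they form a finite family of real functions on a finite set.

## 4. Bounding the number of large entries

### 4.1. The function $\mathsf d$

We recall the complexity term of [1]. Let $a_1>\cdots>a_L$ be the distinct entries of $F$ in $(0,1)$, with multiplicities $m_1,\ldots,m_L$. Put $a_0:=1$, $a_{L+1}:=0$ and $C:=a_1+\cdots+a_L$. The intervals $\Gamma_l:=(a_l,a_{l-1}]$, $1\le l\le L+1$, partition $(0,1]$.

Let $w_1\le w_2\le\cdots\le w_{2^N-1}$ be the sizes of the non-empty subsets of an $N$-element set, and continue the sequence by $w_i:=N$ for $i\ge 2^N$. Put $s_k:=w_1+\cdots+w_k$, with $s_0:=0$. For an integer $r\ge0$, let
$$\lambda(r):=\min\{k\ge0:s_k\ge r\},\qquad\lceil r\rceil:=s_{\lambda(r)}.\tag{4.1}$$
Thus $\lceil r\rceil$ is $r$ rounded up to a partial sum. Set $R_0:=0$ and $R_l:=\lceil R_{l-1}+m_l\rceil$ for $1\le l\le L$, and define
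$$\mathsf d(\gamma):=\log_2\min\{\lambda(R_{l-1})+1,\;N(N-1)\},\qquad\gamma\in\Gamma_l.\tag{4.2}$$
In particular, $\mathsf d=0$ on $\Gamma_1$.

This is the function in [1, (5.1)], where (4.1) is written in closed form. To see the agreement, let $b_q=\sum_{j=1}^q\binom Nj$ and $\ell_q=\sum_{j=1}^qj\binom Nj$. Then $s_{b_{q-1}+i}=\ell_{q-1}+qi$ for $0\le i\le\binom Nq$. So for $\ell_{q-1}<r\le\ell_q$, the number $\lceil r\rceil$ is the least integer not below $r$ that is congruent to $\ell_{q-1}$ modulo $q$, and
$$\lambda(r)=b_{q-1}+\frac{\lceil r\rceil-\ell_{q-1}}q,$$
as in [1, (4.19)]. Our continuation of the sequence $w_i$ only supplies values for $r>\ell_N$, which are left undefined there.

### 4.2. Relating $F$ and $\mathsf d$

**Lemma 3.** *For $0<\gamma\le1$, at most $4^{\mathsf d(\gamma)}$ entries of $F$, counted with multiplicity, have absolute value in $(\gamma,1)$.*

*Proof.* Let $\gamma\in\Gamma_l$ and write $\lambda=\lambda(R_{l-1})$. We have $w_i\le i$, since the sequence starts at 1 and skips no integer. Each entry in question is one of $\pm a_1,\ldots,\pm a_{l-1}$, so their number is at most
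$$2(m_1+\cdots+m_{l-1})\le2R_{l-1}\le2s_\lambda\le2(1+2+\cdots+\lambda)\le(\lambda+1)^2.$$
It is also at most the total number of entries, which is $N^2(N-1)\le(N(N-1))^2$. □

## 5. Main result

### 5.1. The main theorem

We can now prove [1, Theorem 10]. As usual, $\mathsf d\ln(2em/\mathsf d)$ is read as 0 when $\mathsf d=0$.

**Theorem 4.** *Let $\mathcal X$ be a finite distance space of diameter 1 whose matrix $F$ has positive entries $a_L<\cdots<a_1<1$. Let $C$ and $\mathsf d$ be as in Section 4.1. Let $P$ be any probability measure on $\mathcal X\times\mathcal Y$, and let $0<\delta\le1$. With probability at least $1-\delta$, for every half-space $h_\Pi$ and every $\gamma\in(0,1]$ with $\mathsf d(\gamma)\le5m$,*
$$P(Yf_\Pi(X)\le0)\le\frac1m\sum_{j=1}^m\mathbb I\{Y_jf_\Pi(X_j)\le\gamma\}+\epsilon,\tag{5.1}$$
*where*
$$\epsilon:=\sqrt{\frac{32}{m}\left(\mathsf d(\gamma)\ln\frac{2em}{\mathsf d(\gamma)}+\ln\frac{8(C+1)}{\gamma\delta}\right)}.$$

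*Proof.* Work on the event of Proposition 2 and write $\mathsf d=\mathsf d(\gamma)$. All entries of $F$ lie in $(-1,1)$, so $K(\gamma)\le4^{\mathsf d}$ by Lemma 3. If $\mathsf d\le2m$, then $\mathsf d\ln(2em/\mathsf d)\ge\mathsf d$, and hence
$$t_{K(\gamma)}^2\le\frac{\mathsf d\ln16+\ln(2/\delta)}{2m}\le\frac2m\left(\mathsf d+\ln\frac8\delta\right)\le\left(\frac\epsilon4\right)^2.\tag{5.2}$$
So (3.2) gives (5.1), even with $\epsilon/4$ in place of $\epsilon$. If $2m<\mathsf d\le5m$, then $\epsilon^2\ge64\ln(2e/5)>1$ and (5.1) is trivial. □

### 5.2. Discussion of the main theorem

*Remark 5.* The first inequality in (5.2) does not restrict $m$. Thus, for all $m$ and all $\gamma\in(0,1]$, the theorem holds with $\epsilon$ replaced by
$$\sqrt{\frac{\mathsf d(\gamma)\ln16+\ln(2/\delta)}{2m}},$$
in which $\ln m$, $C$ and $\ln(1/\gamma)$ do not appear.

Both versions extend to every finite distance space if the entries that are at least 1 are counted too. Suppose there are $m_0$ of them. Start the recursion at $R_0:=\lceil m_0\rceil$ and define $\mathsf d$ by (4.2). Then $K(\gamma)\le2(m_0+\cdots+m_{l-1})\le2R_{l-1}$ on $\Gamma_l$, and the proofs are otherwise unchanged.

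The statement in [1] can also be read as allowing entries equal to $a_0=1$ without counting them. Such entries always occur in a metric space, but there are few in each column. Indeed, if distinct points are at positive distance, then $|f_\Pi(x)|\ge1$ forces $x\in\{p^+,p^-\}$. The next result therefore gives the bound under this reading for all such spaces. We return to $R_0=0$.

**Proposition 6.** *The conclusion of Theorem 4 holds, with the same $\mathsf d$, $C$ and $\epsilon$, whenever each column of $F$ has at most nine entries of absolute value at least 1.*

We use McDiarmid's inequality [7]: if a function $Z$ of $m$ independent variables changes by at most $c$ when any one variable is changed, then $Z>\mathbb EZ+t$ has probability at most $\exp(-2t^2/(mc^2))$. Its application to the norm below is standard; see [10, Chapter 4].

*Proof.* As before, only those $\gamma$ with $\mathsf d(\gamma)\le2m$ need attention. Let $g_\Pi:=f_\Pi\,\mathbb I\{|f_\Pi|<1\}$. Then $M_{\Pi,\gamma}$ is the disjoint union of $G:=\{(x,y):yg_\Pi(x)>\gamma\}$ and a set $B$ of at most nine points.

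Apply (3.1) to the family $g_\Pi$, with confidence parameter $\delta/2$. The middle inequality of (5.2) remains true with $\ln(4/\delta)$ in place of $\ln(2/\delta)$. So, by Lemma 3, with probability at least $1-\delta/2$ we have $P_m(G)-P(G)\le\epsilon/4$ for all these $\Pi$ and $\gamma$.

Next let $Z$ be the Euclidean norm of $P_m-P$, viewed as a vector indexed by $\mathcal X\times\mathcal Y$. Summing the variances of its coordinates gives $\mathbb EZ^2\le1/m$. Changing one sample point changes $Z$ by at most $\sqrt2/m$. Hence, with probability at least $1-\delta/2$,
$$Z\le\frac{1+\sqrt{\ln(2/\delta)}}{\sqrt m}\le\sqrt{\frac2m\ln\frac8\delta}\le\frac\epsilon4.$$
By the Cauchy–Schwarz inequality, every set $B$ of at most nine points then satisfies $P_m(B)-P(B)\le3Z\le3\epsilon/4$. Add the two estimates and apply (2.1). □

Finally, we show that some condition on the uncounted entries, and some condition on $m$, are necessary. The example is a standard shattering construction; a metric version appears in [3].

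**Example 7.** Let $U$ be a set of $n\ge2m$ points, and let $\mathcal X$ consist of $U$ and a further point $p_S$ for each $S\subseteq U$. Fix $a\in\{1/2,1\}$. Put $d(u,p_S):=1-a$ when $u\in S$, and let all other values of $d$ be 1. The entries of $F$ are $0$ and $\pm a$.

Let $P$ be uniform on $U\times\{1\}$ and let $\gamma=1/4$. Given a sample, take $S=\{X_1,\ldots,X_m\}$ and $\Pi=(p_S,p_\emptyset)$. Then $f_\Pi$ equals $a$ on $S$ and $0$ on $U\setminus S$. Thus $\widehat{\operatorname{er}}_\gamma(\Pi)=0$, while $P(Yf_\Pi(X)\le0)\ge1/2$. So (5.1) fails with probability 1 whenever $\epsilon<1/2$. This can happen in two ways.

(i) Let $a=1$ and leave the entries equal to 1 uncounted. Then $C=0$ and $\mathsf d=0$. For $\delta=1/2$ we get $\epsilon=\sqrt{32\ln(64)/m}$, which is below $1/2$ for large $m$.

(ii) Let $a=1/2$, so that all positive entries are counted, and fix $m$. By Lemma 3, $\mathsf d=\mathsf d(1/4)$ tends to infinity with $n$. For large $n$ we therefore have $\mathsf d\ln(2em/\mathsf d)+\ln48<0$. Some $\delta\in(0,1)$ then makes $\epsilon=0$, and for larger $\delta$ the expression for $\epsilon$ is not real. □

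## 6. Conclusions

The large-width bound of [1] follows from a weighted union bound over the entries of $F$, taken in order of size. The extremal theorem on pseudo-rank [1, Theorem 6] is neither used nor reproved. It can be avoided because counting entries, rather than distinct columns, at most squares the estimate, and the estimate enters the error bound only through its logarithm.

Since Section 3 applies to any finite family of real functions on a finite set, it also gives a bound for classifiers with more than two prototypes. It would be interesting to compare that bound with those of [2].
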